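# The Memory Cost of Polynomial-Time Online Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm that keeps the $p\times p$ Gram matrix can estimate an $s$-sparse regression vector at the offline rate, in polynomial time, however the data are ordered. We ask whether the Gram matrix can be dropped, and show that the obstacle is computational. Reductions in both directions tie the memory per feature of a one-pass estimator to the sample complexity of ill-conditioned sparse regression. With unlimited time, $\widetilde O(sp)$ bits suffice. Under the conjectured hardness of negative-spike sparse PCA, polynomial time requires $p^{1-o(1)}\min\{s^2,p\}$ bits, so the Gram matrix is essentially optimal once $s\ge\sqrt p$. Under a nondeterministic hardness assumption, the same bound holds even for designs with a constant restricted strong convexity parameter in the last round.

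## 1 Introduction

Sparsity is the standard way to make regression with many features tractable. Given $X\in\mathbb R^{T\times p}$ and $y=X\beta^*+\epsilon$ with $\|\beta^*\|_0\le s$, the LASSO
$$
\hat\beta=\arg\min_\beta\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}
$$
runs in polynomial time and has squared error $O(s\log p/T)$ under restricted strong convexity (RSC).

In the online problem, the rows arrive one at a time and are then discarded. Yang, Yan, Zhu and Sun (2022) identify memory, and the need for RSC in every round, as central obstacles. Their online linearized LASSO asks for RSC only on an initial batch, but it assumes i.i.d. covariates and stores $p^2$ numbers. Their work suggests three goals:

- (a) memory of order $\widetilde O(sp)$, the size of a minimal batch;
- (b) polynomial running time;
- (c) accuracy that depends only on the accumulated design, with no condition on intermediate rounds.

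Keeping the Gram matrix achieves (b) and (c). Stochastic approximation achieves (a) and (b) for well-conditioned i.i.d. covariates (Agarwal et al., 2012). We show that (a) and (c) are also compatible and that, under a hardness conjecture, the three together are not.

The lower bound comes from a stream that begins with responses $Dw+U\theta+\text{noise}$, where $w$ and $\theta$ are sparse and $U\theta$ is faint. An algorithm that cannot fit $Dw$ sees it as a large random mask. The mask is revealed later, and by then $\theta$ can be recovered only if much of $U$ has been remembered. An algorithm with unlimited time removes the mask on arrival.

**Contributions.**

1. We turn any accurate one-pass estimator with $B$ bits into a test for sparse regression that works for *every* design with $\widetilde O(B/p+s)$ rows (Theorem 3.4). Conversely, any offline learner for arbitrary Gaussian designs that uses $N$ samples yields a one-pass estimator with $\widetilde O((N+s)p)$ bits (Theorem 3.2). Both reductions are unconditional and preserve polynomial time.
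2. We deduce a computational gap in memory (Theorem 3.6). For $s\asymp p^a$, unlimited time needs at most $p^{1+a+o(1)}$ bits. If negative-spike sparse PCA is hard, polynomial time needs $p^{1+\min\{2a,1\}-o(1)}$ bits. This is tight for $a\ge1/2$.
3. For designs that satisfy RSC with a constant parameter, beating the same bound would give short certificates for sparse eigenvalues of random matrices beyond the square-root bottleneck (Theorem 3.7 and Corollary 3.8). A good initial batch does not help, nor does unlimited computation after the last round.

### 1.1 Related Work

**Optimization perspective:** The methods of Yang et al. (2022) and Yang and Sun (2026) both store the Gram matrix. Oblivious sketches need $\Theta(s\log(p/s)/\varepsilon^2)$ rows for relative loss $1+\varepsilon$ (Mai et al., 2023), which gives no compression at statistical precision. The last step of our algorithm combines an accurate gradient with curvature from a small batch, as in Pilanci and Wainwright (2016), Jordan et al. (2019) and Yang et al. (2022). We also use the merge tree of Bentley and Saxe (1980), and Gaussian splitting and rejection sampling in the style of Brennan et al. (2018).

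**Statistical perspective:** Memory lower bounds for regression and related problems include Steinhardt and Duchi (2015), Dagan et al. (2019), Sharan et al. (2019), Brown et al. (2022) and Pensia et al. (2026). They hold regardless of running time, so they cannot separate efficient from inefficient algorithms. Zhang et al. (2014), Buhai et al. (2024) and Kelner et al. (2024) give computational gaps in offline prediction. Our estimation task is easy offline, and becomes hard only when time and memory are both restricted. We know of no earlier gap of this kind for a standard estimation problem.

We take the passage from sparse PCA to regression from the last two papers. Lemma 3.3 uses a standard strong data processing argument (Braverman et al., 2016; Hadar et al., 2019). Revealing a mask after compression is familiar from forward-secure storage (Dziembowski, 2006). The passage from compression to statistical zero knowledge follows Drucker (2015).

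## 2 From Offline to Online

**Notation.** We write $\|v\|_G^2=v^\top Gv$, and TV for total variation distance. The letters $C,c$ denote absolute constants, and $\widetilde O$ hides logarithmic factors. We often use $\mathrm{TV}(\mathcal N(\mu,I),\mathcal N(0,I))\le\|\mu\|_2/2$.

In round $t\le T$ we observe
$$
y_t=x_t^\top\beta^*+\epsilon_t,\qquad x_t,\beta^*\in[-1,1]^p,\quad\|\beta^*\|_0\le s,
$$
with independent $\epsilon_t\sim\mathcal N(0,1)$. The design $X$ is deterministic and arbitrary, and $X_t$ denotes its first $t$ rows. We say that $X_t$ satisfies RSC($\kappa$) if $\|X_t\Delta\|_2^2\ge\kappa t\|\Delta\|_2^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ for some $|S|\le s$.

An *online algorithm with $B$ bits* knows $(p,s,T)$ and carries a $B$-bit state between rounds. Each new state is a randomized function of the old state, $t$ and $(x_t,y_t)$. The estimate is computed from the state. Workspace within a round is not counted.

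Running time counts bit operations, and real inputs are read to as many digits as requested. As is customary in average-case reductions, we describe arithmetic and Gaussian sampling as exact. Polynomially many digits suffice to implement them with negligible error.

**Definition 2.1.** Let $L\ge1$. We consider two guarantees, each required with probability at least $0.9$ on every instance it covers:
$$
\|\hat\beta-\beta^*\|_2^2\le\frac{Ls}{\lambda_{\min}(X^\top X)}\quad\text{if $X$ has full column rank},\tag{E}
$$
$$
\|\hat\beta-\beta^*\|_2^2\le\frac{Ls}{T}\quad\text{if $X$ satisfies RSC}(1/200).\tag{R}
$$

Both are attainable in polynomial time with $L=O(\log p)$ and $\widetilde O(p^2)$ bits, by storing $X^\top X$ and $X^\top y$. For (R), run the LASSO (Bickel et al., 2009). For (E), keep the $s$ largest entries of the least-squares estimate and clip them to $[-1,1]$. Each least-squares entry has variance at most $1/\lambda_{\min}$, and clipping makes the case $\lambda_{\min}\le1$ trivial.

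We compare the online problem with the following offline one, studied by Kelner et al. (2024).

**Definition 2.2.** An *$N$-sample learner* receives $N$ independent pairs with $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(x^\top w,\sigma^2)$. For every covariance $\Sigma$, every $\sigma>0$ and every $s$-sparse $w\in\mathbb R^p$, it returns a possibly dense $\hat w$ with $\|\hat w-w\|_\Sigma^2\le\sigma^2/10$, with probability at least $2/3$.

Best subset selection is a learner with $N=O(s\log p)$ and running time $p^{O(s)}$; see Kelner et al. (2024, Section 1).

### 2.1 Algorithm

Fix a learner with $N\le p$, a failure probability $\delta\le1/2$, and $\kappa\in[1/p,1]$. For a large constant $C$, set
$$
h=\lceil\log_2T\rceil,\quad\ell=\lceil C\log(pT/\delta)\rceil,\quad K=4\ell^2,\quad Q^2=800K(N+\ell),
$$
$$
\eta=\frac{\delta}{CpT^2},\qquad n_0=\lceil Q^2+Cs\ell/\kappa\rceil,\qquad n_1=6Q^2\ell.
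$$
A block of rounds has the regularized Gram matrix $G=\sum_t(x_tx_t^\top+\eta^2I)$. We never store $G$. We store a *summary*, consisting of a center $b\in\mathbb R^p$ and two lists of vectors in $\mathbb R^p$, called curvature samples and scores.

**Definition 2.3.** A summary of $2^j$ rounds is *ideal* if $\|b-\beta^*\|_G\le Q$ and, given $b$, its vectors are independent, with
$$
\text{curvature samples}\sim\mathcal N(0,G),\qquad\text{scores}\sim\mathcal N\big(G(\beta^*-b),(K+j)G\big).
$$

We use Gaussian splitting. If $y\sim\mathcal N(\mu,1)$ and $\zeta_1,\dots,\zeta_K$ are independent standard normals with average $\bar\zeta$, then
$$
y^{(i)}=y+\sqrt K(\zeta_i-\bar\zeta),\quad i\le K,\qquad\text{are i.i.d. }\mathcal N(\mu,K).\tag{1}
$$

**Leaf.** Given $(x,y)$, split $y$ by (1) and choose $b\in[-1,1]^p$ minimizing $|x^\top b-y^{(1)}|$. The scores are $x(y^{(i)}-x^\top b)+\mathcal N(0,K\eta^2I)$ for $2\le i\le K$. Draw $n_0+h(\ell N+\ell+6n_1K)$ curvature samples from $\mathcal N(0,xx^\top+\eta^2I)$.

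**Merge.** Take two summaries of $2^j$ rounds with centers $b_1,b_2$, and put $\nu^2=K+j$. Pair their vectors and lift each pair $(u_1,u_2)$ to $(u_1+u_2,\ b_1^\top u_1+b_2^\top u_2)\in\mathbb R^{p+1}$. For a coefficient vector $b$, write $\bar b=(b,-1)$. Every step below uses fresh lifted vectors.

1. *Simulate a batch.* Take a score $g$, a matrix $Z$ whose rows are $N$ curvature samples, and $\phi\sim\mathcal N(0,I_N)$. If $\nu\|\phi\|_2\le Q$, form
$$
\phi g^\top/Q+(I_N-\nu^2\phi\phi^\top/Q^2)^{1/2}Z\tag{2}
$$
and write its rows as $(z_i,z_{i0})\in\mathbb R^p\times\mathbb R$. For each $\gamma$ in a grid on $[1,3]$ of mesh $c/\sqrt N$, run the learner on the pairs $(z_i,\ z_{i0}+Q\gamma\phi_i)$. Repeat this step $\ell$ times. Round the outputs to multiples of $1/(pT)$ and call them candidates.
2. *Select a center.* Let $q(b)$ be the average of $(\bar b^\top u)^2$ over $\ell$ curvature samples $u$, and take one more score $g$. Among candidates with $q(b)\le5Q^2$, choose $b$ minimizing $q(b)-2g^\top\bar b$.
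3. *Recenter.* For each remaining score, examine $6n_1$ curvature samples $u$ and accept each with probability $\min\{1,\exp(\bar b^\top u/\sqrt{n_1}-1)\}$. Subtract from the score $n_1^{-1/2}$ times the sum of the first $n_1$ accepted samples.

Then delete the last coordinate of every remaining vector. If a step cannot be completed, continue arbitrarily.

**Output.** Given a summary of the whole stream, let $g$ be the average of $K/2$ scores, and $\hat G$ the average of $uu^\top$ over $n_0$ curvature samples. Return its center $b_t$ and the linearized LASSO estimate
$$
\hat\beta_t\in\arg\min_{\beta\in[-1,1]^p}\Big\{\tfrac12\|\beta-b_t\|_{\hat G}^2-g^\top\beta+\lambda_t\|\beta\|_1\Big\},\qquad\lambda_t=C\sqrt{t\ell}.\tag{3}
$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Build a leaf from $(x_t,y_t)$.
> 2. While two stored summaries cover equally many rounds, merge them.
> 3. In workspace, pad the stream to $2^h$ rounds with rows $x=0$ and standard normal responses. Complete the merges and output $(b_t,\hat\beta_t)$.

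### 2.2 Memory Cost

A merge consumes $\ell+1$ scores, so at least $K/2$ reach the root. It consumes at most $\ell N+\ell+6n_1K$ curvature samples, so at least $n_0$ reach the root. At most $h+1$ summaries are stored, each with $\widetilde O(N+s/\kappa)$ vectors.

We store a curvature sample or score by recording its cell in a grid of mesh $(\delta/(pT))^{C'}$, for a large constant $C'$. On retrieval we replace it by a uniform point of that cell. With $O(\ell)$ bits per coordinate, the total is $\widetilde O((N+s/\kappa)p)$ bits.

## 3 Theory

We begin with the upper bound. All proofs are in the Appendix.

**Lemma 3.1.** Let $\delta_0=\delta/(8T^2)$. A leaf is within TV distance $\delta_0$ of an ideal summary. So is the merge of two independent ideal summaries. Both statements include the rounding of Section 2.2.

**Theorem 3.2 (from learning to streaming).** Given an $N$-sample learner, Algorithm 1 uses $\widetilde O((N+s/\kappa)p)$ bits, polynomially many calls to the learner, and polynomial additional time. With probability at least $1-\delta$, every round $t\le T$ satisfies
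$$
\|X_t(b_t-\beta^*)\|_2^2\le C\ell^2(N+\ell),
$$
and every round in which $X_t$ satisfies RSC($\kappa$) also satisfies
$$
\|\hat\beta_t-\beta^*\|_2^2\le\frac{Cs\log(pT/\delta)}{\kappa^2t}.
$$

For the lower bounds, let $p=2d$ and $s=2k\le d$. An algorithm is assumed to meet its guarantee with $B$ bits for all horizons $T\le p^8$. By padding the state we may take $B\ge p$.

The next lemma says that a mask revealed too late is useless without a large memory.

**Lemma 3.3.** Let the following be independent: a uniform $U\in\{\pm1\}^{N\times d}$; a uniform sequence $J$ of $k$ distinct column indices; a uniform $\xi\in\{\pm1\}^k$; a mask $m\sim\mathcal N(0,\mu^2I_N)$ with $\mu>0$; and $z\sim\mathcal N(0,I_N)$. For $\tau>0$, put
$$
y=m+\tau U_J\xi+z.
$$
Let $M$ be a $B$-bit randomized function of $(U,y)$. Then every randomized function $\hat\xi_i$ of $(M,J,m)$ satisfies
$$
\mathbb P(\hat\xi_i=\xi_i)\le\frac12+\frac\tau2\sqrt{\frac N{1+\mu^2}}+2\tau\sqrt{\frac Bd}.
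$$

An accurate estimator must recover most of $\xi$ when the mask is a sparse combination of other features. Its success therefore distinguishes such masks from random ones. Let
$$
\mathcal W=\{w\in\mathbb R^d:\|w\|_0\le k,\ \|w\|_2\le p\},
$$
and let $C_0$ be a sufficiently large absolute constant.

**Theorem 3.4 (from streaming to testing).** Suppose an online algorithm with $B$ bits satisfies (E). Let
$$
C_0(LB/p+s)\le N\le p,\qquad p^{-2}\le\sigma^2\le1/(C_0L).
$$
There is a test on inputs $(D,v)$ that runs the algorithm once and uses polynomial additional time. For every $D\in[-1,1]^{N\times d}$:

1. if $v\sim\mathcal N(Dw,\sigma^2I_N)$ with $w\in\mathcal W$, it accepts with probability at least $0.8$;
2. if $v\sim\mathcal N(0,I_N)$, it accepts with probability at most $0.6$.

No eigenvalue condition is placed on $D$. Any hardness result for this testing problem thus becomes a memory lower bound. We use the following conjecture.

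**Assumption 3.5 (negative-spike sparse PCA).** Fix $a\in(0,1/2)$ and $c>0$, and let $r=\lfloor d^a\rfloor$. Let $u\in\mathbb R^d$ have a uniformly random support of size $r$, with independent uniform entries $\pm r^{-1/2}$ on it. No randomized polynomial-time algorithm, given $\lfloor r^{2-c}\rfloor$ samples, distinguishes
$$
\mathcal N(0,I_d)\quad\text{from}\quad\mathcal N\big(0,I_d-(1-r^{-2})uu^\top\big)
$$
with error probabilities tending to zero.

This is the near-critical negative-spike problem, for which Buhai et al. (2024) and Kelner et al. (2024) give low-degree evidence of hardness. Their reductions need only variance of order $1/r$ along $u$. We fix the smaller variance $r^{-2}$, and any $r^{-1-c'}$ with $0<c'\le1$ would serve.

**Theorem 3.6 (computational gap in memory).** Let $s\asymp p^a$ with $a\in(0,1)$, and let $T\le p^8$.

1. With $\widetilde O(p^2)$ bits, (E) is attainable in polynomial time with $L=O(\log p)$.
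2. With $\widetilde O(sp)$ bits and time $p^{O(s)}$, (E) is attainable with $L=\mathrm{polylog}(p)$, and (R) with $L=O(\log p)$.
3. Under Assumption 3.5, fix any $\chi<\min\{2a,1\}$. No polynomial-time algorithm with $p^{1+\chi}$ bits satisfies (E) with $L=p^{o(1)}$ for all large $p$.

The hard designs in Theorem 3.4 have polynomially large condition numbers. For well-conditioned designs, the later part of our stream must reveal $w$, and a test cannot generate that part. It can still generate the earlier part, which is enough to obtain certificates.

**Theorem 3.7 (well-conditioned designs).** Suppose an online algorithm with $B$ bits satisfies (R). Assume that its updates take polynomial time; its output map may be arbitrary. Let $C_0(LB/p+s\log p)\le N\le p$.

There is a polynomial-size Boolean circuit that reads $(D,v)$ to $O(\log p)$ digits, together with a witness, such that for every $D\in[-1,1]^{N\times d}$:

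1. if $\|v-Dw\|_2\le1/(100\sqrt{C_0L})$ for some $w\in\mathcal W$, no witness is accepted;
2. if $v\sim\mathcal N(0,I_N)$, some witness is accepted with probability at least $0.8$.

**Corollary 3.8.** Let $s\asymp p^a$ with $a\in(0,1)$, and let $\chi<\min\{2a,1\}$. Suppose an algorithm with polynomial-time updates and $p^{1+\chi}$ bits satisfies (R) with $L=p^{o(1)}$. Then there are $a'\in(0,1/2)$ and $c>0$ such that, with $r=\lfloor d^{a'}\rfloor$, a standard Gaussian $\lfloor r^{2-c}\rfloor\times d$ matrix $Z$ has, with probability $1-o(1)$, a certificate that
$$
\|Zu\|_2\ge\|u\|_\infty/r\quad\text{for all $r$-sparse }u.
$$
The certificate is checked by a polynomial-size circuit and is sound for every matrix.

**Remark 3.9.** We know of no such certificates with $r^{2-c}$ rows. Ding et al. (2021) give low-degree evidence against efficient certification of restricted isometry in this range. Assuming that short certificates do not even exist is a nondeterministic assumption in the spirit of Rudich (1997), and is less studied than Assumption 3.5. Under it, Theorem 3.6(3) holds for (R) as well.

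**Remark 3.10.** The proof of Theorem 3.7 allows the stream to start with any fixed batch of polynomial length, at the price of a larger polynomial horizon. The lower bound therefore survives when RSC holds both on an initial batch and in the last round.

**Remark 3.11.** Some computational assumption is unavoidable. By Theorem 3.2, a polynomial-time learner with $\widetilde O(s)$ samples would close the gap for both (E) and (R).

## 4 Conclusion

Under Assumption 3.5, the Gram matrix can be compressed to $\widetilde O(sp)$ bits for sparse estimation, but not efficiently. For $s\ge\sqrt p$, no polynomial-time method saves a polynomial factor over storing it.

Our lower bounds concern one pass over a stream in arbitrary order, and do not apply to well-conditioned i.i.d. covariates. For $s<\sqrt p$ we have no matching efficient algorithm; our reductions tie that question to the sample complexity of ill-conditioned sparse regression. It also remains open whether the bound for (R) follows from Assumption 3.5 alone.

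# Appendix

## S.1 Proof of Results

### S.1.1 Proof of Lemma 3.1

Call an error *negligible* if it is at most $\delta_0/20$. Every quantity of the form $\mathrm{poly}(p,\ell)e^{-c\ell}$ below is negligible when the constant in $\ell$ is large.

**Leaf.** The number $x^\top b$ is the projection of $y^{(1)}$ onto an interval containing $x^\top\beta^*$. Except with negligible probability,
$$
\|b-\beta^*\|_G^2\le(y^{(1)}-x^\top\beta^*)^2+4p\eta^2\le K\ell+1\le Q^2.
$$
Given $b$, the scores are independent $\mathcal N(xx^\top(\beta^*-b),KG)$. Their means differ from the ideal mean by $\eta^2(\beta^*-b)$. Since $G\succeq\eta^2I$, the joint TV error is at most $\eta\|\beta^*-b\|_2/2\le\eta\sqrt p$, which is negligible.

**Lifting.** Condition on $b_1,b_2$. Let $G_1,G_2$ be the two Gram matrices, and put
$$
G=G_1+G_2,\qquad A_i=[\,I_p\ \ b_i\,],\qquad\bar G=A_1^\top G_1A_1+A_2^\top G_2A_2.
$$
The lift is $A_1^\top u_1+A_2^\top u_2$, and $A_i\bar\beta^*=\beta^*-b_i$. Lifted curvature samples are therefore $\mathcal N(0,\bar G)$, and lifted scores are $\mathcal N(\bar G\bar\beta^*,\nu^2\bar G)$. Moreover,
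$$
e_*^2:=\|\bar\beta^*\|_{\bar G}^2\le2Q^2,\qquad\|\bar b-\bar\beta^*\|_{\bar G}=\|b-\beta^*\|_G,\qquad Q\ge20\nu\sqrt{N+\ell}.
$$
The last inequality uses $\nu^2\le2K$.

**Step 1.** By Markov's inequality, $\nu\|\phi\|_2>Q$ has probability at most $1/400$. Given any other $\phi$, the two terms of (2) have covariances across rows equal to $\nu^2\phi\phi^\top/Q^2$ and $I-\nu^2\phi\phi^\top/Q^2$. Hence the rows of (2) are independent, and row $i$ has law $\mathcal N(\phi_i\bar G\bar\beta^*/Q,\bar G)$.

Up to TV error $1/400$, we may therefore treat $(\phi_i,\bar z_i)$, where $\bar z_i=(z_i,z_{i0})$, as i.i.d. jointly Gaussian pairs with this conditional law. The density of $\bar z_i$ given $\phi_i$, relative to $\mathcal N(0,\bar G)$, is
$$
\exp\big(\phi_i\,\bar z_i^\top\bar\beta^*/Q-\phi_i^2e_*^2/(2Q^2)\big).
$$
With $\gamma_*=1+e_*^2/Q^2\in[1,3]$, Bayes' rule gives
$$
\phi_i\mid\bar z_i\sim\mathcal N\Big(\frac{z_i^\top\beta^*-z_{i0}}{Q\gamma_*},\frac1{\gamma_*}\Big).
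$$
Thus $z_{i0}+Q\gamma_*\phi_i$ equals $z_i^\top\beta^*$ plus independent Gaussian noise of variance $Q^2\gamma_*\le3Q^2$. The vector $z_i$ is centered Gaussian with covariance at least $G$. At $\gamma_*$, the learner therefore returns $b$ with $\|b-\beta^*\|_G^2\le0.3Q^2$, with probability at least $2/3$.

Replacing $\gamma_*$ by the nearest grid point $\gamma$ multiplies the conditional standard deviation of a label by $\gamma/\gamma_*$. It shifts the conditional mean by $(\gamma/\gamma_*-1)\bar z_i^\top\bar\beta^*$. Since $\mathbb E(\bar z_i^\top\bar\beta^*)^2=e_*^2\gamma_*\le2Q^2\gamma_*$, the KL divergence between the two batches is $O(N(\gamma/\gamma_*-1)^2)$. For a small mesh constant, their TV distance is at most $1/12$.

Each repetition thus succeeds with probability at least $1/2$, independently of the others. Rounding moves a candidate by at most $\sqrt2$ in $G$-norm. Except with probability $2^{-\ell}$, some candidate $b'$ has $\|b'-\beta^*\|_G^2\le Q^2/3$.

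**Step 2.** Condition on the $O(\ell\sqrt N)$ candidates. By chi-square and Gaussian tail bounds, except with negligible probability they all satisfy
$$
\big|q(b)-\|\bar b\|_{\bar G}^2\big|\le0.01\|\bar b\|_{\bar G}^2,\qquad|\bar b^\top(g-\bar G\bar\beta^*)|\le\nu\sqrt\ell\,\|\bar b\|_{\bar G}.
$$
The candidate $b'$ is retained, because $\|\bar b'\|_{\bar G}\le(\sqrt2+3^{-1/2})Q\le2Q$. Every retained candidate has $\|\bar b\|_{\bar G}^2\le6Q^2$, and so
$$
\Big|q(b)-2g^\top\bar b+e_*^2-\|b-\beta^*\|_G^2\Big|\le0.06Q^2+\frac{2\sqrt6}{20}Q^2\le\frac{Q^2}3.
$$
Comparing the selected $b$ with $b'$ gives $\|b-\beta^*\|_G^2\le Q^2$.

**Step 3.** Condition also on $b$. Put $\vartheta=\bar b/\sqrt{n_1}$, so that $\|\vartheta\|_{\bar G}^2\le1/\ell$. Relative to $P_\vartheta=\mathcal N(\bar G\vartheta,\bar G)$, an accepted sample has density proportional to $\min\{1,e^{1-\vartheta^\top u}\}$. Its TV distance from $P_\vartheta$ is at most
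$$
P_\vartheta(\vartheta^\top u>1)\le e^{-\ell/8}.
$$
The acceptance probability is at least $e^{-1}(1-e^{-\ell/8})\ge1/3$. So, up to a negligible total error, enough samples are accepted and the subtracted vectors are independent $\mathcal N(\bar G\bar b,\bar G)$.

The new lifted scores are then $\mathcal N(\bar G(\bar\beta^*-\bar b),(\nu^2+1)\bar G)$. Their first $p$ coordinates are $\mathcal N(G(\beta^*-b),(K+j+1)G)$. The unused curvature samples become independent $\mathcal N(0,G)$ vectors. These laws depend on $(b_1,b_2,b)$ only through $b$, as Definition 2.3 requires.

**Rounding.** Let $\varrho$ be the grid mesh. Storage and retrieval replace a density $f$ by its average over each cell. Averaging one coordinate at a time shows that the $L^1$ change is at most $\varrho\sum_i\|\partial_if\|_1$. For a Gaussian with covariance at least $\eta^2I$, this is at most $\varrho p/\eta$. The sum over all stored vectors is negligible when $C'$ is large.

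Finally, $\|b-\beta^*\|_2\le Q/\eta$. All stored coordinates are thus polynomially bounded in $pT/\delta$ except with negligible probability, and $O(\ell)$ bits hold each of them. ∎

### S.1.2 Proof of Theorem 3.2

Fix $t$. The padded stream is a valid instance, its merge tree has fewer than $4T$ nodes, and disjoint subtrees are independent. By Lemma 3.1 and induction, the root is within TV distance $4T\delta_0=\delta/(2T)$ of an ideal summary.

Suppose the root is ideal. Its matrix $G$ satisfies $G\succeq X_t^\top X_t$ and $G_{ii}\le2t$. The first claim follows from $\|b_t-\beta^*\|_G\le Q$.

The gradient at $\beta^*$ of the smooth part of (3) is
$$
(\hat G-G)(\beta^*-b_t)-\big(g-G(\beta^*-b_t)\big).
$$
The second term is centered Gaussian with covariance at most $4G$. Each coordinate of the first is a centered average of $n_0$ products of two Gaussians, with standard deviations at most $\sqrt{2t}$ and $Q$. Since $n_0\ge Q^2\ge\ell$, Bernstein's inequality bounds the sup norm of the gradient by $\lambda_t/2$, except with probability $\delta/(4T)$.

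Let $\Delta=\hat\beta_t-\beta^*$ and $S=\operatorname{supp}(\beta^*)$. Optimality gives
$$
\tfrac12\|\Delta\|_{\hat G}^2\le\tfrac32\lambda_t\|\Delta_S\|_1-\tfrac12\lambda_t\|\Delta_{S^c}\|_1.\tag{S.1}
$$
Hence $\Delta$ lies in the RSC cone and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn_0}$, all vectors $\Delta$ satisfy
$$
\|\Delta\|_{\hat G}\ge\tfrac14\|\Delta\|_G-9\sqrt{\max_iG_{ii}\,\log p/n_0}\ \|\Delta\|_1.
$$
Under RSC($\kappa$), our choice of $n_0$ gives $\|\Delta\|_{\hat G}^2\ge\kappa t\|\Delta\|_2^2/64$. Then (S.1) yields $\|\Delta\|_2\le192\lambda_t\sqrt s/(\kappa t)$.

The total failure probability for this round is at most $\delta/T$. A union bound over $t$ completes the proof. ∎

### S.1.3 Proof of Lemma 3.3

Condition on the internal randomness of both functions. Condition also on the other $k-1$ indices in $J$, their signs and their columns, and subtract their contribution from $y$. The remaining index $j$ is uniform among $d'\ge d/2$ independent uniform columns. Write $\xi$ for its sign.

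Put $\pi=\mu^2/(1+\mu^2)$ and
$$
z_0=m+z,\qquad z_1=(\pi z_0-m)/\sqrt\pi.
$$
A covariance calculation shows that $z_0\sim\mathcal N(0,(1+\mu^2)I)$ and $z_1\sim\mathcal N(0,I)$ are independent. With $\rho=\sqrt\pi\,\tau\le\tau$,
$$
y=\tau\xi U_j+z_0,\qquad r:=(\pi y-m)/\sqrt\pi=\rho\xi U_j+z_1.
$$
Since $m$ is a function of $(y,r)$, we may let the estimator see $(M,j,y,r)$.

Replace $y$ by $z_0$ and keep $r$ unchanged. This changes the joint law of $(U,j,\xi,y,r)$ by at most $\frac\tau2\sqrt{N/(1+\mu^2)}$ in TV. In the new experiment, $y$ is independent of $(U,j,\xi,r)$. Condition on $y$, so that $M$ is a function of $U$ alone.

For fixed $j$ and $\xi$, we claim that
$$
I(M;r)\le4\rho^2I(M;U_j).\tag{S.2}
$$
Let $V=\xi U_j$, $W_l=(M,V_1,\dots,V_{l-1})$ and $\psi_l=\mathbb E[V_l\mid W_l]$. The density of $r_l$ given $W_l$, relative to its marginal law, is $1+\psi_l\tanh(\rho r_l)$. Also,
$$
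\mathbb E\tanh^2(\rho r_l)\le\min\{1,\rho^2(1+\rho^2)\}\le2\rho^2.
$$
Bounding KL by chi-square and then using Pinsker's inequality gives
$$
I(W_l;r_l)\le2\rho^2\,\mathbb E\psi_l^2\le4\rho^2I(W_l;V_l).
$$
The coordinates of $r$ are independent, and $r_{<l}$ is a noisy function of $V_{<l}$. Therefore
$$
I(M;r)=\sum_lI(M,r_{<l};r_l)\le\sum_lI(W_l;r_l)\le4\rho^2I(M;V),
$$
which proves (S.2).

The marginal laws of $M$ and of $r$ do not depend on $\xi$. By (S.2) and Pinsker's inequality, under either sign the law of $(M,r)$ is within TV distance $\sqrt{2\rho^2I(M;U_j)}$ of the same product law. Given $j$, the success probability exceeds $1/2$ by at most this amount.

The columns are independent, so $\sum_jI(M;U_j)\le B\log2$. Averaging over $j$ bounds the excess by $\sqrt{2\rho^2B\log2/d'}\le2\tau\sqrt{B/d}$. ∎

### S.1.4 Proof of Theorem 3.4

Put $\tau^2=320L/N$, $\alpha=p^{-3}$ and $R=p^6$. Since $B\ge p$, we have $N\ge C_0L$ and $\tau\le1$. Draw $(U,J,\xi)$ as in Lemma 3.3, draw $\zeta\sim\mathcal N(0,I_N)$, and set
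$$
v^\pm=\frac{v\pm\sigma\zeta}{\sqrt2\,\sigma}.
$$
Form a design $\bar X$ with two groups of $d$ columns, from the following blocks in order.

| Block | Rows | Responses |
|---|---|---|
| 1 | $[\,D\ \ \alpha U\,]$ | $v^++\tau U_J\xi$ |
| 2 | $[\,D\ \ 0\,]$ | $v^-$ |
| 3 | $(0,e_j)$ for $j\notin J$ | independent $\mathcal N(0,1)$ |
| 4 | $[\,\alpha\sqrt N I_d\ \ 0\,]$ | independent $\mathcal N(0,1)$ |

Feed each row to the algorithm $R$ times. Obtain its $R$ responses by applying (1) with $K=R$ and dividing by $\sqrt R$. This turns a unit-noise instance $(\bar X,\beta)$ into a unit-noise instance with
$$
X^\top X=R\,\bar X^\top\bar X,\qquad\beta^*=\beta/\sqrt R.
$$
All entries of $X$ lie in $[-1,1]$, and $T\le3p^7\le p^8$.

Let $\hat\theta$ be the last $d$ coordinates of $\sqrt R\,\hat\beta$. The test accepts if the signs of $\hat\theta_J$ agree with $\xi$ in at least $0.9k$ positions.

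**Sparse case.** Here $v^+$ and $v^-$ are independent $\mathcal N(D\omega,I)$ vectors, where $\omega=w/(\sqrt2\sigma)$ has norm at most $p^2$. Define $\theta_J=\tau\xi/\alpha$, $\theta_{J^c}=0$ and $\beta=(\omega,\theta)$. Then $\beta^*=\beta/\sqrt R$ is $s$-sparse and lies in $[-1,1]^p$.

Given $(U,J,\xi)$, blocks 1–3 have exactly the law required by the regression model. Block 4 is within TV distance $\alpha\sqrt N\|\omega\|_2/2\le p^{-1/2}\le0.01$ of that law.

Since $N\ge C_0s$, the smallest singular value of $U_J$ is at least $\sqrt N/2$ with probability at least $0.99$ (Vershynin, 2012, Theorem 5.39). On this event, every $(\omega',\theta')$ satisfies
$$
\begin{aligned}
\|\bar X(\omega',\theta')\|_2^2
&\ge\frac{\alpha^2}2\|U\theta'\|_2^2+\|\theta'_{J^c}\|_2^2+\alpha^2N\|\omega'\|_2^2\\
&\ge\frac{\alpha^2N}{16}\|\theta'_J\|_2^2+\Big(1-\frac{\alpha^2Nd}2\Big)\|\theta'_{J^c}\|_2^2+\alpha^2N\|\omega'\|_2^2.
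\end{aligned}
$$
Both lines use $\|u+u'\|_2^2+\|u'\|_2^2\ge\|u\|_2^2/2$, and the second also uses $\|U\|_{\rm op}^2\le Nd$. Hence $\lambda_{\min}(\bar X^\top\bar X)\ge\alpha^2N/16$.

Guarantee (E) now gives
$$
\|\hat\theta-\theta\|_2^2\le\frac{32Lk}{\alpha^2N}=\frac k{10}\cdot\frac{\tau^2}{\alpha^2}.
$$
Each wrong sign contributes at least $\tau^2/\alpha^2$. The test accepts with probability at least $0.99\cdot0.9-0.01\ge0.8$.

**Random case.** Now $(v^+,v^-)$ has the law of $(m+z,m+z')$, where $m\sim\mathcal N(0,\mu^2I)$ and $z,z'\sim\mathcal N(0,I)$ are independent and $\mu^2=(1-\sigma^2)/(2\sigma^2)$.

The state after block 1 is a $B$-bit randomized function of $(U,\ m+\tau U_J\xi+z)$. The remaining blocks are generated from $(m,J)$ and independent randomness. Lemma 3.3 applies, and $1+\mu^2\ge1/(2\sigma^2)$. Each sign is correct with probability at most
$$
\frac12+\frac12\sqrt{640L\sigma^2}+2\sqrt{\frac{640LB}{Np}}\le\frac12+\frac52\sqrt{\frac{640}{C_0}}\le0.54.
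$$
By Markov's inequality, the test accepts with probability at most $0.54/0.9=0.6$. ∎

### S.1.5 Proof of Theorem 3.6

Part 1 was noted after Definition 2.1. Part 2 is Theorem 3.2 with best subset selection, $\delta=0.1$ and $\kappa=1/200$, using $b_T$ for (E) and $\hat\beta_T$ for (R).

For part 3, suppose such an algorithm exists. We may increase $\chi$ so that $a\le\chi<\min\{2a,1\}$. Choose $a'$ with $\chi/2<a'<\min\{a,1/2\}$, and let $r=\lfloor d^{a'}\rfloor$. For large $p$, we have $r\le k$ and
$$
N=\lceil C_0(LB/p+s\log p)\rceil=p^{\chi+o(1)}\le p.
$$
For some $c>0$, a sample of size $\lfloor r^{2-c}\rfloor$ contains $\lceil C\log p\rceil$ disjoint batches of $N$ rows.

For each batch $Z$ and each $i\le d$, let $v$ be column $i$ of $Z$. Let $D$ be $Z/\sqrt p$ with column $i$ set to zero. Reject if an entry of $D$ lies outside $[-1,1]$, which has exponentially small probability. Otherwise run the test of Theorem 3.4 with
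$$
\sigma^2=(r+1-1/r)^{-1}.
$$
This value is admissible because $L=p^{o(1)}$. Declare a spike if, for some $i$, at least $70\%$ of the batches are accepted.

Without a spike, $v$ is standard Gaussian and independent of $D$. Each batch is accepted with probability at most $0.6$. Hoeffding's inequality and a union bound over $i$ give error probability $o(1)$.

With a spike, condition on $u$ and take $i\in\operatorname{supp}(u)$. The precision matrix is $\Theta=I+(r^2-1)uu^\top$. Given the other columns, $v\sim\mathcal N(Dw,\Theta_{ii}^{-1}I)$, where $w_i=0$ and $w_j=-\sqrt p\,\Theta_{ij}/\Theta_{ii}$ for $j\ne i$.

We have $\Theta_{ii}^{-1}=\sigma^2$, $\|w\|_0<r$ and $\|w\|_2\le\sqrt{pr}\le p$. The batches are therefore accepted independently, each with probability at least $0.8-o(1)$. The spike is declared with probability $1-o(1)$, contradicting Assumption 3.5. ∎

### S.1.6 Proofs of Theorem 3.7, Corollary 3.8 and Remark 3.10

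We use one result from complexity theory. Consider pairs of circuits that sample distributions $P_+$ and $P_-$. There is a polynomial-size nondeterministic circuit that accepts every pair with $\mathrm{TV}(P_+,P_-)\le1/5$ and no pair with $\mathrm{TV}(P_+,P_-)\ge1/2$.

Indeed, since $(1/2)^2>1/5$, this promise problem is in SZK (Sahai and Vadhan, 2003). Moreover $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (Fortnow, 1987; Aiello and Håstad, 1991), and $\mathrm{AM}\subseteq\mathrm{NP/poly}$.

**Proof of Theorem 3.7.** Put $\sigma^2=1/(C_0L)$ and $\tau^2=320L/N$. Let $R$ be a power of two in $[p^6,2p^6)$, and let $T=3NR\le p^8$. Truncate $(D,v)$ to accuracy $p^{-10}$, and reject if $\|v\|_\infty>p$.

Draw $(U,J,\xi,z)$ as in Lemma 3.3. Feed the algorithm the rows $[\,D\ \ U\,]$ with responses
$$
v/\sigma+\tau U_J\xi+z,
$$
each repeated $R$ times as in Section S.1.4. Let $M$ be the resulting state, and let $P_\pm$ be the law of $(M,J)$ given $\xi_1=\pm1$.

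The updates take polynomial time, so from $(D,v)$ we can construct polynomial-size circuits that sample $P_\pm$ within TV error $0.01$. We apply the nondeterministic circuit above to this pair.

*Soundness.* Suppose $v$ is close to $Dw$ as in the statement, and put $\omega=w/\sigma$. After truncation, $\|v/\sigma-D\omega\|_2\le0.02$. Replacing $v/\sigma$ by $D\omega$ costs at most $0.01$ in TV.

Let $\theta_J=\tau\xi$, $\theta_{J^c}=0$ and $\beta^*=(\omega,\theta)/\sqrt R$. This vector is $s$-sparse. Since $C_0L\le N\le p$, it satisfies $\|\beta^*\|_1\le2p^2/\sqrt R\le1$.

For the analysis only, complete the stream with two more blocks, whose responses are drawn from the model at $\beta^*$. The first is $[\,D\ \ 0\,]$, repeated $R$ times. The second is $[\,H\ \ 0\,]$, repeated $N$ times, where $H$ consists of $d$ columns of an $R\times R$ Hadamard matrix. For $\Delta=(\Delta_1,\Delta_2)$,
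$$
\frac{\|X\Delta\|_2^2}T\ge\frac13\Big(\frac{\|U\Delta_2\|_2^2}{2N}+\|\Delta_1\|_2^2\Big)\ge\frac1{12}\Big(\frac{\|U\Delta_2\|_2}{\sqrt N}+\|\Delta_1\|_2\Big)^2.\tag{S.3}
$$

Since $N\ge C_0s\log p$, with probability at least $0.99$ every $1024s$-sparse $u$ satisfies
$$
\tfrac12\|u\|_2\le\|Uu\|_2/\sqrt N\le\tfrac32\|u\|_2
$$
(Baraniuk et al., 2008). Split $\Delta_2$ into groups of $1024s$ coordinates in order of decreasing magnitude. The Euclidean norms of all groups but the first sum to at most $\|\Delta_2\|_1/(32\sqrt s)$. Hence
$$
\frac{\|U\Delta_2\|_2}{\sqrt N}\ge\frac12\|\Delta_2\|_2-\frac{\|\Delta_2\|_1}{16\sqrt s}.
$$
On the RSC cone, $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, so the last parenthesis in (S.3) is at least $\|\Delta\|_2/4$. Thus $X$ satisfies RSC($1/192$).

Guarantee (R) gives $\|\hat\theta-\theta\|_2^2\le2Lk/(3N)$, where $\hat\theta$ is the second half of $\sqrt R\,\hat\beta$. At least $0.9k$ signs are then correct. The pairs $(J_i,\xi_i)$ are exchangeable, so $\xi_1$ is recovered with probability at least $0.99\cdot0.9\cdot0.9-0.01>0.79$.

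The two added blocks do not depend on $(U,J,\xi)$. For fixed $(D,w)$, this guess is therefore a randomized function of $(M,J)$. It follows that $\mathrm{TV}(P_+,P_-)>0.58$, and no witness is accepted.

*Completeness.* Let $v\sim\mathcal N(0,I_N)$, at first without truncation. For each $v$, the best guess of $\xi_1$ from $(M,J)$ succeeds with probability $(1+\mathrm{TV}(P_+,P_-))/2$. Lemma 3.3 with $m=v/\sigma$ gives
$$
\mathbb E_v\,\mathrm{TV}(P_+,P_-)\le\sqrt{320/C_0}+4\sqrt{640/C_0}\le0.01.
$$
So the distance is at most $0.1$ with probability at least $0.9$. Truncation and finite-precision sampling increase it by at most $0.04$, and $\|v\|_\infty>p$ has exponentially small probability. A witness exists with probability at least $0.8$. ∎

**Proof of Corollary 3.8.** Use the values $r,N$, the batches and the pairs $(D,v)$ from Section S.1.5. A certificate gives, for each column $i$, one batch with $D\in[-1,1]^{N\times d}$ and an accepted witness for it. By Theorem 3.7 and independence of the batches, a certificate exists with probability $1-o(1)$.

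Suppose a matrix $Z$ has a certificate. Take a nonzero $r$-sparse $u$, scaled so that $u_i=\|u\|_\infty=1$. Then $w=-\sqrt p\,(u-e_i)$ belongs to $\mathcal W$. On the batch certified for column $i$,
$$
\|Zu\|_2\ge\|v-Dw\|_2>\frac1{100\sqrt{C_0L}}\ge\frac1r
$$
for large $p$. ∎

**Proof of Remark 3.10.** Prepend the given $t_0$ rows with standard normal responses. These responses are within TV distance $\sqrt{t_0}\|\beta^*\|_1/2\le p^2\sqrt{t_0/R}$ of their law under the model. Increase $R$ polynomially until this is below $0.01$ and the RSC parameter, now at least $3NR/(192(3NR+t_0))$, exceeds $1/200$. The soundness argument still gives $\mathrm{TV}(P_+,P_-)>0.56$, and completeness is unchanged. ∎
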